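# Inheriting and Surpassing Multiple Experts: Tight Student Regret for Stitch-Imitate-Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

How quickly does a student catch up with the experts it clones, and how long does cloning delay it in overtaking them? We answer both questions for the population version of Stitch-Imitate-Optimize (SIO). Snyder, Qian, and Wei bound the student's regret by at best $O(T^{3/4+\zeta/2})$, assuming concentrability, an action gap $\Delta$, deterministic experts, and cloning weights that decay as $t^{-\zeta}$. We prove that the regret of the same algorithm is bounded independently of $T$, for every constant step size and without concentrability. For small constant step sizes and effective horizon $H$, the worst-case cost of cloning is $\min\{T,(H/\Delta)^{1/\zeta}\}^{1-\zeta}$ up to logarithmic factors, including when there is no gap. Stochastic experts cost an extra factor of at most $H|\mathcal S|$. Our main tool is an inheritance theorem: with deterministic experts and any bounded cloning weights, the current student is within $O(\log t/t)$ of the average behavior policy, or better, at every state. Consequently, with the constant cloning weight used in practice, the student competes with the best stitching of the experts at rate $\widetilde O(1/T)$. With that weight it can also fail to ever surpass them.

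## 1 Introduction

A learner with several imperfect experts should combine their strengths and then improve on them. SIO (Snyder et al., 2026) does this with two policies. A *selector* decides at each state whether an expert or the *student* acts. The student learns from reward and from behavior cloning (BC) of the selected experts. Only the student is deployed, so its regret is the quantity of interest.

The existing analysis controls this regret through the distance between the student and the data-collecting behavior policy. That route needs three structural assumptions and a decaying BC weight, and gives a rate slower than $T^{3/4}$. Standard fast rates for policy mirror ascent do not apply either. They rely on every update improving the value, and a cloning step can lower it.

We compare values instead of action distributions. Although the student need not improve from one round to the next, it rarely takes actions whose *cumulative* advantage is very negative. This keeps its value close to or above the running average of the behavior values.

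We leave the algorithm unchanged and prove the following.

- **Inheritance (Theorem 1).** With deterministic experts, the last student iterate competes with the average behavior policy. No gap, concentrability, decay, or step-size condition is needed.
- **Stitching (Theorem 2).** With a constant BC weight, the student competes with the best stitching of deterministic experts at rate $\widetilde O(1/T)$.
- **Surpassing the experts (Theorem 3).** With decaying weights and a gap, the student has bounded regret against the optimal policy. Without a gap, the regret is $\widetilde O(T^{1-\zeta})$. Stochastic experts are covered at the cost of an extra factor.
- **Lower bounds (Theorem 4).** The bound for deterministic experts and small constant steps is tight up to logarithmic factors. Decay is necessary for surpassing the experts.

## 2 Preliminaries

**Notation.** Write $x_-=\max\{-x,0\}$. Inner products are over actions, and inequalities between functions hold pointwise.

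**Environment.** The MDP has finite state and action spaces $\mathcal S,\mathcal A$, reward $R$, kernel $P$, initial distribution $d_0$, and discount $\gamma\in[0,1)$. Terminal states, which are absorbing and have a single zero-reward action, are allowed. We use the usual $V^\pi,Q^\pi,A^\pi$ and the normalized occupancy $d^\pi$, and set
$$H=\frac1{1-\gamma},\qquad J(\pi)=(1-\gamma)\mathbb E_{d_0}V^\pi,\qquad L=\max_{\pi,s,a}|A^\pi(s,a)|>0 .$$
Fix a deterministic optimal policy $\mu^\star$ and let $\delta(s,a)=V^\star(s)-Q^\star(s,a)$. A *gap* is any $\Delta\in[0,L]$ such that $\delta(s,a)\ge\Delta$ whenever $a\ne\mu^\star(s)$. The value $\Delta=0$ is always allowed. Let $C=\sup_{\pi,s}d^\pi(s)/d^{\mu^\star}(s)$, with the supremum over reachable states. It may be infinite, and it is at most the concentrability coefficient of Snyder et al. (2026). A positive number divided by zero is $\infty$.

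For $f:\mathcal S\to\mathbb R$, define $A_f(s,a)=R(s,a)+\gamma Pf(s,a)-f(s)$. The Bellman equation gives
$$V^\pi-f=(I-\gamma P^\pi)^{-1}\langle\pi,A_f\rangle. \tag{1}$$
The matrix $(I-\gamma P^\pi)^{-1}$ has row sums $H$ and dominates the identity entrywise. Taking $f=V^{\pi'}$ gives the performance difference lemma (Kakade & Langford, 2002), $J(\pi)-J(\pi')=\mathbb E_{d^\pi}\langle\pi,A^{\pi'}\rangle$. In particular,
$$J(\mu^\star)-J(\pi)=\mathbb E_{d^\pi}\langle\pi,\delta\rangle\le L,\qquad V^\star-V^\pi\le HL. \tag{2}$$

**Experts.** There are $K\ge1$ experts $\pi^{(1)},\dots,\pi^{(K)}$. When they are deterministic, the *best stitching* $\mu^{\rm st}$ is a deterministic optimal policy of the MDP restricted to their actions. Its value dominates that of every statewise mixture of the experts. We set $\sigma=0$ if at every state $s$ some expert plays $\mu^\star(s)$, and $\sigma=1$ otherwise.

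### 2.1 The previous guarantee for SIO

Let $\pi_t$ be the student in round $t$, let $\eta$ be the step size, and define
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(J(\mu^\star)-J(\pi_t)\big).$$
Theorem 2 of Snyder et al. (2026) assumes a finite concentrability coefficient $\bar C$, a positive gap, deterministic experts, and BC decay $t^{-\zeta}$ with $\zeta\in(0,\frac12]$. It states
$$\mathrm{Reg}(T)=O\Big(\sqrt{\bar C^4L^3\Delta^{-1}(B_{\exp}+\sigma B_{\rm opt})\,T^{1+\zeta}}\Big),$$
where $B_{\exp}=L^2T\eta+\eta^{-1}\log(K|\mathcal A|)$ and $B_{\rm opt}=(\bar C/\Delta)B_{\exp}+(\bar C/\Delta)^{1+1/\zeta}$. The best choice of $\eta$ gives order $T^{3/4+\zeta/2}$. Their Theorem 1 gives $O(\sqrt T)$ regret against the best stitching, but for the behavior policy only.

### 2.2 Natural policy gradient

Without experts, SIO is natural policy gradient. With a constant step size, that method converges at rate $O(1/T)$ (Agarwal et al., 2021), and geometrically after a gap-dependent burn-in (Khodadadian et al., 2021). We obtain guarantees of this kind for the coupled selector and student, where monotone improvement is unavailable.

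## 3 The Algorithm: Population SIO

The selector $p_1(\cdot|s)$ is uniform on $\{1,\dots,K+1\}$, where index $K+1$ is the student. The student $\pi_1(\cdot|s)$ is also uniform. In round $t$, define
$$q_t(s)=p_t(K+1|s),\qquad m_t(a|s)=\sum_{k\le K}p_t(k|s)\pi^{(k)}(a|s),\qquad \mu_t=m_t+q_t\pi_t .$$
Thus $\mu_t$ is the behavior policy. Abbreviate $V_t=V^{\mu_t}$ and $A_t=A^{\mu_t}$. Let $A_t^{(k)}=\langle\pi^{(k)},A_t\rangle$ for $k\le K$, and $A_t^{(K+1)}=\langle\pi_t,A_t\rangle$.

Given $\eta>0$ and BC weights $\beta_t(s)\ge0$, the updates at each state are
$$p_{t+1}(k)=p_t(k)\,e^{\eta A_t^{(k)}-\eta z_t},\qquad z_t=\eta^{-1}\log\sum_kp_t(k)e^{\eta A_t^{(k)}}, \tag{3}$$
$$\pi_{t+1}=\operatorname*{argmax}_\pi\Big\{\langle\pi,A_t\rangle-\eta^{-1}D_{\rm KL}(\pi\|\pi_t)+\frac{\beta_t}{q_t}\sum_am_t(a)\log\pi(a)\Big\}. \tag{4}$$
This is Algorithm 2 of Snyder et al. (2026), in the statewise form used in their proofs. Since $\sum_kp_t(k)A_t^{(k)}=0$, Jensen's inequality gives $z_t\ge0$.

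Their theorem uses $\beta_t(s)=q_t(s)t^{-\zeta}$. Their practical algorithm corresponds to $\beta_t(s)\equiv1$.

## 4 Theoretical Analysis

All proofs are in Section B. Let $\overline V_t=\frac1t\sum_{i\le t}V_i$, and define
$$D_t=2L+\frac1\eta\max_s\log\Big(4K+2N(s)+2\eta\sum_{i\le t}\beta_i(s)\Big),\qquad N(s)=\min\Big\{|\mathcal A|,\ \frac{\log|\mathcal A|+2\eta L}{\eta\beta_1(s)}\Big\}.$$
The sequence $D_t$ is nondecreasing and satisfies $D_t\ge2L+\eta^{-1}\log(4K)\ge\eta^{-1}$. For bounded weights, $D_t=O(\log t)$.

**The student inherits the behavior policy.** We first compare the deployed policy with the policies that collected the data.

**Theorem 1.** *Suppose the experts are deterministic. For every $\eta>0$, all weights $\beta_t(s)\ge0$, every $t\ge1$, and $\nu\in\{\pi_{t+1},\mu_{t+1}\}$,*
$$V^\nu\ge\overline V_t-\frac{HD_t}{t}.$$
*In particular, $J(\pi_{t+1})\ge\frac1t\sum_{i\le t}J(\mu_i)-D_t/t$.*

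Any regret bound for the behavior policy, against any comparator, therefore becomes a last-iterate bound for the student.

**The regret against the best stitching.** The case $\nu=\mu_{t+1}$ of Theorem 1 is an adequate substitute for monotone improvement, and it yields a fast rate.

**Theorem 2.** *Suppose the experts are deterministic and $\eta\le1/(4HL)$. For all weights $\beta_t(s)\ge0$ and every $T\ge1$,*
$$\sum_{t=1}^T\big(J(\mu^{\rm st})-J(\mu_t)\big)\le D_T(eT)^{6\eta HL},\qquad J(\mu^{\rm st})-J(\pi_{T+1})\le\frac{2D_T(eT)^{6\eta HL}}{T}.$$

Take $\beta\equiv1$ and $\eta=1/(6HL\log(eT))$. Then $J(\mu^{\rm st})-J(\pi_{t+1})\le2eD_T/t=\widetilde O(HL/t)$ for all $t\le T$. Both policies have polylogarithmic regret against the best stitching, which need not be optimal.

**The regret against the optimal policy.** Now let $\beta_t(s)=q_t(s)\lambda_t$ with $\lambda_t\in[0,1]$. Put $B=\eta^{-1}\log((K+1)|\mathcal A|)$ and
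$$W_t=\begin{cases}4B+4\sum_{i\le t}\lambda_i\mathbf 1\big[\lambda_i>\frac{\Delta}{4H}\big]&\text{if }\eta\le\frac1{4HL},\\[4pt] B+2HL+2H\sum_{i\le t}\lambda_i&\text{otherwise.}\end{cases}$$

**Theorem 3 (Main theorem).**

*(a) For arbitrary, possibly stochastic, experts,*
$$\sum_{t=1}^T\big(J(\mu^\star)-J(\mu_t)\big)\le W_T,\qquad \mathrm{Reg}(T)\le\min\Big\{|\mathcal S|,\,C,\,\frac{2L}\Delta\Big\}\,HW_T .$$

*(b) For deterministic experts, let $U_t=W_t+D_t$ and $T_0=\sup\{t\in\mathbb N:t\Delta<2HU_t\}$. Then*
$$J(\mu^\star)-J(\pi_{t+1})\le\frac{U_t}{t}\quad(t\ge1),\qquad J(\mu^\star)-J(\pi_{t+1})\le\Delta e^{-\eta\Delta t/2}\quad(t>T_0).$$
*With $T'=\min\{T,T_0\}$,*
$$\mathrm{Reg}(T)\le3U_{T'}\log(eT').$$

*(c) If the experts are deterministic, $\sigma=0$, and $\eta\le1/(4HL)$, then (b) holds for arbitrary weights $\beta_t(s)\ge0$, with $W_t$ replaced by $2\eta^{-1}\log(K+1)$.*

If $\Delta>0$ and $\lambda_t\to0$, then $U_t=o(t)$ and $T_0$ is finite. Hence, **under the hypotheses of Snyder et al., even with concentrability removed, $\mathrm{Reg}(T)=O(1)$ for every fixed $\eta>0$.** The algorithm does not need to know $\Delta$ or $T$.

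For $\lambda_t=t^{-\zeta}$ with $\zeta\in(0,1)$ and $\eta\le1/(4HL)$, parts (b) and (c) give
$$\mathrm{Reg}(T)=O\bigg(\Big[\frac{\log(K+|\mathcal A|+\eta T')}{\eta}+\frac{\sigma}{1-\zeta}\min\Big\{T,\Big(\frac{4H}\Delta\Big)^{1/\zeta}\Big\}^{1-\zeta}\Big]\log(eT')\bigg). \tag{5}$$
The schedule $\lambda_t=1/t$ gives polylogarithmic regret even when $\Delta=0$.

**Lower bounds.** Both terms of (5) reflect the behavior of the algorithm.

**Theorem 4.** *Fix any $\gamma\in[0,1)$. Each of the following holds on some instance with rewards in $[0,1]$ and one deterministic expert.*

*(a) For $\beta_t=q_tt^{-\zeta}$ with $\zeta\in(0,1)$, $\eta\le4$, $0\le\Delta\le H/16$, and any given $T$, the instance has gap at least $\Delta$ and*
$$\mathrm{Reg}(T)\ge\frac1{32}\min\Big\{T,\Big(\frac H{16\Delta}\Big)^{1/\zeta}\Big\}^{1-\zeta}.$$

*(b) For any given $\eta,\lambda>0$, all weights satisfying $\beta_t\ge\lambda q_t$ make the student converge to the expert and incur $\mathrm{Reg}(T)=\Omega(T)$. This includes every positive constant weight.*

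*(c) For any $|\mathcal A|\ge2$, the instance has gap $1$ and $\mathrm{Reg}(T)\ge\frac12\min\{T,\eta^{-1}\log(|\mathcal A|/2)\}$ for all weights. When $\beta\equiv0$, this holds even with an optimal expert.*

Since $L\le H$ on these instances, every $\eta\le1/(4H^2)$ is in the range of (5). Thus, for fixed $\zeta$ and $\Delta\le1/16$, the bound (5) is tight up to logarithmic factors. Part (b) shows that $\mu^{\rm st}$ cannot be replaced by $\mu^\star$ in Theorem 2.

**The benefit of cloning.** Suppose $\sigma=0$ and $\Delta>0$, and fix all parameters other than $|\mathcal A|$. With $\beta\equiv1$ we have $N(s)=O(\log|\mathcal A|)$, so Theorem 3(c) bounds the total student regret by $\widetilde O(\log\log|\mathcal A|)$. Without cloning it can be $\Omega(\log|\mathcal A|)$, by Theorem 4(c).

## 5 Discussion and limitations

Like the theorem they improve, our results concern exact tabular updates. They do not give sample complexity, and they do not cover PPO clipping or a floor on the student's selection probability. The lower bounds are specific to SIO.

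Theorems 1 and 2 require deterministic experts. For stochastic experts, we do not know whether the factor $H\min\{|\mathcal S|,C,2L/\Delta\}$ in Theorem 3(a) is necessary.

# Supplementary Materials

## A Related Work

**Multiple experts.** Cheng et al. (2020) and Liu et al. (2024) use the maximum of the experts' values as a baseline. Jonckheere et al. (2025) compete with statewise mixtures of experts, and prove last-iterate guarantees under a monotonicity property. Their mixtures still call the experts when they act, whereas our student acts alone.

**Borrowed techniques.** Running exponential weights at every state goes back to Even-Dar et al. (2009). Vieillard et al. (2020) and Nanda & Chen (2026) view KL-regularized updates as nearly greedy for an average of past values. This view motivates Theorem 1, although (4) is no longer a softmax of that average. The additive term in our potential argument resembles the one in fixed-share analyses (Herbster & Warmuth, 1998).

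Lemma 3 combines the small-loss analysis of Freund & Schapire (1997) with the idea, from Snyder et al. (2026), of absorbing late cloning costs through the gap. Its large-step case adapts the telescoping of normalizers in Agarwal et al. (2021). Deriving geometric decay from a cumulative bound follows Khodadadian et al. (2021).

## B Omitted Proofs

We usually fix a state and omit it. Define
$$G_t=\sum_{i\le t}A_i=tA_{\overline V_t},\qquad G_0=0,\qquad \tilde\pi_t(a)\propto\pi_t(a)e^{\eta A_t(a)}.$$
Lemma 4, in Section B.5, describes a single student update. We always apply it with $x=\pi_t$, $v=A_t$, $m=m_t$, and $\tau=\eta\beta_t/q_t$, so that $x^+=\pi_{t+1}$ and $\tilde x=\tilde\pi_t$.

For deterministic experts, let $n(a)$ be the number of experts that play $a$. Unrolling (3) gives
$$m_{t+1}(a)=\frac{n(a)}{K+1}\exp\Big(\eta G_t(a)-\eta\sum_{i\le t}z_i\Big)\le\frac{n(a)}{K+1}e^{\eta G_t(a)}. \tag{6}$$

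### B.1 Inheritance of the Behavior Policy

The argument has two cases. If the selector favors the student, a potential bounds the mass that cloning has moved to poor actions. Otherwise, some expert action has cumulative advantage at least $-\eta^{-1}\log 2$, and we compare every action with that one.

**Lemma 1 (Exponential moment).** *Suppose the experts are deterministic. For every state, every $t\ge1$, and $\nu\in\{\mu_{t+1},\pi_{t+1}\}$,*
$$\sum_a\nu(a)e^{-\eta G_t(a)}\le e^{\eta D_t}.$$

*Proof.* Define
$$X_t=\sum_am_{t+1}(a)e^{-\eta G_t(a)},\qquad Y_t=q_{t+1}\sum_a\pi_{t+1}(a)e^{-\eta G_t(a)}.$$
By (6), $X_t\le K/(K+1)$. Also $Y_0=1/(K+1)$.

Since $z_t\ge0$, we have $q_{t+1}\le q_te^{\eta\langle\pi_t,A_t\rangle}\le q_te^{\eta L}$. Jensen's inequality gives $\tilde\pi_t(a)\le\pi_t(a)e^{\eta A_t(a)-\eta\langle\pi_t,A_t\rangle}$. The upper bound in Lemma 4(a) therefore yields
$$q_{t+1}\pi_{t+1}(a)\le q_t\pi_t(a)e^{\eta A_t(a)}+\eta\beta_te^{\eta L}m_t(a).$$
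Multiplying by $e^{-\eta G_t(a)}$ and summing gives $Y_t\le Y_{t-1}+\eta\beta_te^{2\eta L}X_{t-1}$. Hence
$$X_t+Y_t\le1+\eta e^{2\eta L}\sum_{i\le t}\beta_i\le\tfrac12e^{\eta D_t}.$$
This proves the claim for $\mu_{t+1}$. It also proves it for $\pi_{t+1}$ when $q_{t+1}\ge\frac12$.

Suppose now that $q_{t+1}<\frac12$. Then $\sum_am_{t+1}(a)>\frac12$. By (6), some action $a^\circ$ has $n(a^\circ)\ge1$ and $e^{\eta G_t(a^\circ)}\ge\frac12$. Keep this action fixed and define, for $0\le i\le t$,
$$\rho_i(a)=\frac{\pi_{i+1}(a)}{\pi_{i+1}(a^\circ)}\,e^{-\eta(G_i(a)-G_i(a^\circ))}.$$
The equality in (6) gives $m_i(a)/m_i(a^\circ)\le n(a)e^{\eta(G_{i-1}(a)-G_{i-1}(a^\circ))}$. Lemma 4(b) then implies
$$\rho_i(a)\le\max\{\rho_{i-1}(a),\ n(a)e^{2\eta L}\}.$$
Consequently, for both $j=0$ and $j=1$,
$$\sum_a\rho_t(a)\le\sum_a\rho_j(a)+Ke^{2\eta L}.$$

For $j=0$, we have $\sum_a\rho_0(a)\le|\mathcal A|$. For $j=1$, suppose $\beta_1>0$. In the first update, the vector $b$ of Lemma 4 equals $\eta\beta_1n$, and $\tilde\pi_1(a^\circ)\ge e^{-2\eta L}/|\mathcal A|$. Lemma 4(c) gives
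$$\sum_a\rho_1(a)\le\frac{e^{2\eta L}}{\pi_2(a^\circ)}\le e^{2\eta L}\Big(K+\frac{\log|\mathcal A|+2\eta L}{\eta\beta_1}\Big).$$
Taking the better bound, $\sum_a\rho_t(a)\le e^{2\eta L}(2K+N)$. Finally,
$$\sum_a\pi_{t+1}(a)e^{-\eta G_t(a)}=\pi_{t+1}(a^\circ)e^{-\eta G_t(a^\circ)}\sum_a\rho_t(a)\le2e^{2\eta L}(2K+N)\le e^{\eta D_t}.\qquad\square$$

*Proof of Theorem 1.* Lemma 1 and Jensen's inequality give $\langle\nu,G_t\rangle\ge-D_t$ at every state. Thus $\langle\nu,A_{\overline V_t}\rangle\ge-D_t/t$. Apply (1) with $f=\overline V_t$. $\square$

### B.2 The Regret against the Best Stitching

The selector's regret is governed by the normalizers $z_t$. We charge them to the amount by which the behavior policy exceeds its running average.

**Lemma 2 (Normalizers).** *Suppose the experts are deterministic and $\eta L\le1$. Then $z_1\le L$, and for $t\ge1$,*
$$z_{t+1}\le2\eta L\Big(V_{t+1}-\overline V_t+\frac{2HD_t}t\Big).$$

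*Proof.* Convexity, the identity $\langle\mu_t,A_t\rangle=0$, and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$e^{\eta z_t}\le\langle\mu_t,e^{\eta A_t}\rangle\le1+\eta^2\langle\mu_t,A_t^2\rangle.$$
Therefore
$$z_t\le\eta L\langle\mu_t,|A_t|\rangle=2\eta L\langle\mu_t,(A_t)_-\rangle,$$
and in particular $z_1\le L$.

By Theorem 1, the function $h=V_{t+1}-\overline V_t+HD_t/t$ is nonnegative. The definition of $A_f$ gives
$$A_{t+1}(s,a)=\frac{G_t(s,a)+D_t}{t}+\gamma Ph(s,a)-h(s).$$
Using $x_-\le\eta^{-1}e^{-\eta x}$, we obtain
$$(A_{t+1}(s,a))_-\le h(s)+\frac{1}{\eta t}e^{-\eta(G_t(s,a)+D_t)}.$$
By Lemma 1, the average of the right side under $\mu_{t+1}$ is at most $h(s)+1/(\eta t)$. The claim follows from $\eta^{-1}\le HD_t$. $\square$

*Proof of Theorem 2.* Let $\theta=2\eta HL\le\frac12$, $f_t=V^{\mu^{\rm st}}-\overline V_t$, and $F_t=\max\{0,\max_sf_t(s)\}$. We claim that
$$TF_T\le HD_T(eT)^{2\theta}+\theta\sum_{t<T}F_t\qquad\text{for all }T\ge1. \tag{7}$$
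This is trivial if $F_T=0$. Otherwise, work at a state $s$ with $f_T(s)=F_T$, and let $a=\mu^{\rm st}(s)$. Since $A^{\mu^{\rm st}}(s,a)=0$,
$$G_T(s,a)=T\big(f_T(s)-\gamma Pf_T(s,a)\big)\ge TF_T/H.$$
Since $n(a)\ge1$ and $m_{T+1}(a)\le1$, (6) gives $G_T(s,a)\le\eta^{-1}\log(K+1)+\sum_{t\le T}z_t$. Moreover, at this state,
$$\sum_{t<T}(V_{t+1}-\overline V_t)=f_1+\sum_{t<T}f_t-Tf_T\le HL+\sum_{t<T}F_t .$$
Combining these facts with Lemma 2 gives
$$\frac{TF_T}H\le\eta^{-1}\log(K+1)+L+\theta L+2\theta D_T\log(eT)+\frac\theta H\sum_{t<T}F_t .$$
The first three terms sum to at most $D_T$, and $1+2\theta\log(eT)\le(eT)^{2\theta}$. This proves (7).

Now fix $T$ and set $S_t=HD_T(eT)^{2\theta}+\theta\sum_{i<t}F_i$. For $t\le T$, (7) gives $tF_t\le S_t$, and so $S_{t+1}\le(1+\theta/t)S_t$. It follows that
$$TF_T\le S_T\le(eT)^\theta S_1=HD_T(eT)^{3\theta}.$$
Averaging $f_T\le F_T$ over $d_0$ and multiplying by $T/H$ proves the first bound. Theorem 1 then gives the second. $\square$

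### B.3 The Regret against the Optimal Policy

Define the nonnegative quantities
$$\varepsilon_t=V^\star-V_t,\qquad \ell_t(s,a)=\varepsilon_t(s)-A_t(s,a)=\delta(s,a)+\gamma P\varepsilon_t(s,a),\qquad g_t=\langle\pi_t,\ell_t\rangle .$$
Then $\langle\mu_t,\ell_t\rangle=\varepsilon_t$, and at each state the values of $\ell_t$ lie in an interval of length $2L$.

**Lemma 3 (Cumulative losses).** *For arbitrary experts and $\beta_t=q_t\lambda_t$, at every state,*
$$\sum_{t\le T}\varepsilon_t\le HW_T,\qquad\sum_{t\le T}g_t\le HW_T .$$
*Under the hypotheses of Theorem 3(c), the first bound holds for arbitrary weights with $W_T=2\eta^{-1}\log(K+1)$.*

*Proof.* Let $E=\max_s\sum_{t\le T}\varepsilon_t(s)$. Fix a state $s$ and put $a^\star=\mu^\star(s)$. Since $\delta(s,a^\star)=0$,
$$\sum_{t\le T}\ell_t(a^\star)\le\gamma E. \tag{8}$$

*Small steps.* Suppose $\eta\le1/(4HL)$, and put $\alpha=1-\eta L\ge1-\frac1{4H}$. Let $\ell_t^{(k)}=\varepsilon_t-A_t^{(k)}\ge0$. Update (3) is exponential weights with these losses, so Lemma 5 gives $\log\frac{p_{t+1}(k)}{p_t(k)}\ge\eta(\alpha\varepsilon_t-\ell_t^{(k)})$. Summing over $t$,
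$$\alpha\sum_t\varepsilon_t\le\sum_t\ell_t^{(k)}+\eta^{-1}\log(K+1)\qquad\text{for all }k\le K+1. \tag{9}$$
This holds for arbitrary weights. If $\sigma=0$, choose an expert $k$ that plays $a^\star$. Using (8) and maximizing over states gives $(\alpha-\gamma)E\le\eta^{-1}\log(K+1)$. Since $\alpha-\gamma\ge\frac3{4H}$, the last claim of the lemma follows.

Now take $\beta_t=q_t\lambda_t$. The lower bound in Lemma 4(a), together with Lemma 5, gives
$$\log\frac{\pi_{t+1}(a^\star)}{\pi_t(a^\star)}\ge\eta\big(\alpha g_t-\ell_t(a^\star)-\lambda_tw_t\big),\qquad w_t=\sum_{a\ne a^\star}m_t(a).$$
We have $w_t\le1$ and $\Delta w_t\le\langle\mu_t,\delta\rangle\le\varepsilon_t$. Therefore
$$\lambda_tw_t\le\lambda_t\mathbf 1\Big[\lambda_t>\frac\Delta{4H}\Big]+\frac{\varepsilon_t}{4H}.$$
Summing over $t$ and using (8),
$$\alpha\sum_tg_t\le\Big(1-\frac3{4H}\Big)E+\frac{W_T}4-\eta^{-1}\log(K+1). \tag{10}$$
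Take $k=K+1$ in (9), so that $\ell_t^{(k)}=g_t$. Multiply by $\alpha$, insert (10), and maximize over states:
$$\alpha^2E\le\Big(1-\frac3{4H}\Big)E+\frac{W_T}4 .$$
Since $\alpha^2\ge1-\frac1{2H}$, we obtain $E\le HW_T$. Substituting into (10) gives $\alpha\sum_tg_t\le(1-\frac1{2H})HW_T\le\alpha HW_T$.

*Large steps.* Let $\Lambda=\sum_{t\le T}\lambda_t$ and $\iota_t=\langle\pi_{t+1}-\pi_t,A_t\rangle$. Lemma 4(d) gives
$$\eta^{-1}\log\frac{\pi_{t+1}(a)}{\pi_t(a)}\ge g_t-\ell_t(a)-\iota_t-\lambda_t. \tag{11}$$
Averaging under $\pi_t$ shows that $\iota_t\ge-\lambda_t$. Also, (3) and $D_{\rm KL}(p_{t+1}\|p_t)\ge0$ imply $\sum_kp_{t+1}(k)A_t^{(k)}\ge z_t$. Hence
$$\langle\mu_{t+1},A_t\rangle=\sum_kp_{t+1}(k)A_t^{(k)}+q_{t+1}\iota_t\ge z_t-\lambda_t .$$
This holds at every state and $z_t\ge0$, so (1) gives $V_{t+1}-V_t\ge z_t-H\lambda_t$. It follows that
$$\sum_tz_t\le HL+H\Lambda,\qquad \ell_{t+1}-\ell_t\le\gamma H\lambda_t .$$
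Next, $\iota_t=g_t-g_{t+1}+\langle\pi_{t+1},\ell_{t+1}-\ell_t\rangle$ and $g_1\le L+\gamma HL=HL$. Thus $\sum_t\iota_t\le HL+\gamma H\Lambda$. Summing (11) at $a^\star$, and using (8) and $1+\gamma H=H$, gives
$$\sum_tg_t\le\gamma E+\eta^{-1}\log|\mathcal A|+HL+H\Lambda .$$
By (3), $\varepsilon_t-g_t=\eta^{-1}\log(q_{t+1}/q_t)+z_t$, so
$$\sum_t(\varepsilon_t-g_t)\le\eta^{-1}\log(K+1)+HL+H\Lambda .$$
Both $\sum_t\varepsilon_t$ and $\sum_tg_t$ are therefore at most $\gamma E+W_T$. Maximizing over states gives $E\le HW_T$, and then $\gamma E+W_T\le HW_T$. $\square$

*Proof of Theorem 3.* (a) The bound for the behavior policy follows from Lemma 3 by averaging over $d_0$.

For the student, (2) and $\langle\pi_t,\delta\rangle\le g_t$ give
$$J(\mu^\star)-J(\pi_t)\le\mathbb E_{d^{\pi_t}}g_t\le\min\Big\{\sum_sg_t(s),\ C\,\mathbb E_{d^{\mu^\star}}g_t\Big\}.$$
If $\Delta>0$, we can also apply the performance difference lemma in the other direction. The values of $Q^{\pi_t}(s,\cdot)$ differ by at most $2L$, so
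$$J(\mu^\star)-J(\pi_t)=\mathbb E_{d^{\mu^\star}}A^{\pi_t}(s,\mu^\star(s))\le2L\,\mathbb E_{d^{\mu^\star}}\big[1-\pi_t(\mu^\star(s)|s)\big]\le\frac{2L}\Delta\mathbb E_{d^{\mu^\star}}g_t .$$
Sum each of the three bounds over $t$ and apply Lemma 3.

(b) and (c) We use only the first bound of Lemma 3, so one argument covers both parts. That bound and Theorem 1 give $J(\mu^\star)-J(\pi_{t+1})\le U_t/t$.

Let $t>T_0$, so that $t\Delta\ge2HU_t$, and in particular $\eta t\Delta\ge1$. At every state,
$$t\delta(a)\le\sum_{i\le t}\ell_i(a)=\sum_{i\le t}\varepsilon_i-G_t(a)\le HW_t-G_t(a).$$
Lemma 1 gives
$$\langle\pi_{t+1},e^{\eta t\delta}\rangle\le e^{\eta HU_t}\le e^{\eta t\Delta/2}.$$
Each $\delta(a)$ is either zero or at least $\Delta$. In both cases $\delta(a)\le\Delta e^{\eta t(\delta(a)-\Delta)}$, because $\eta t\Delta\ge1$. Hence $\langle\pi_{t+1},\delta\rangle\le\Delta e^{-\eta\Delta t/2}$, and (2) gives the geometric bound.

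Finally, $T_0\ge1$ because $\Delta\le L<2HU_1$. Summing the two bounds, and using (2) for the first round,
$$\mathrm{Reg}(T)\le L+U_{T'}\log(eT')+2/\eta\le3U_{T'}\log(eT').\qquad\square$$

### B.4 The Lower Bounds

*Proof of Theorem 4.* For (a) and (b), fix $r\in(0,1]$ with $\eta r\le\frac14$. The initial state has two actions. *Stay* earns reward $r$ and returns to this state. *Exit* earns zero and leads to a terminal state. The expert always exits.

A policy that stays with probability $y$ has value $yr/(1-\gamma y)$, and its two action values differ by $r/(1-\gamma y)$. Thus the gap is $Hr$. Writing $x_t=\pi_t(\text{stay})$,
$$J(\mu^\star)-J(\pi_t)=\frac{r(1-x_t)}{1-\gamma x_t}\ge r(1-x_t).$$
Let $c_t=r/(1-\gamma q_tx_t)$ and $\operatorname{logit}x=\log\frac x{1-x}$. Update (3) and the optimality condition (13) below give
$$\operatorname{logit}q_{t+1}=\operatorname{logit}q_t+\eta c_tx_t,\qquad \operatorname{logit}x_{t+1}=\operatorname{logit}x_t+\eta c_t-\frac{\eta\beta_t(1-q_t)}{q_t(1-x_{t+1})}.$$

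Suppose $\beta_t\ge16rq_t$ for all $t\le M$, and put $\kappa=2\eta r\le\frac12$. We claim that
$$\operatorname{logit}x_t\le-\kappa(t-1)\quad\text{and}\quad q_t\le\tfrac34\qquad\text{for all }t\le M+1. \tag{12}$$
This holds at $t=1$, since $x_1=q_1=\frac12$. Assume it holds through round $t\le M$. Then $x_i\le\frac12$ and $\eta c_i\le\kappa$ for all $i\le t$. The cloning term in round $t$ is at least $4\eta r=2\kappa$, so $\operatorname{logit}x_{t+1}\le-\kappa t$. Moreover,
$$\operatorname{logit}q_{t+1}\le\sum_{j\ge0}\frac\kappa{1+e^{\kappa j}}\le\frac\kappa2+\int_0^\infty\frac{du}{1+e^u}\le\frac14+\log2<\log3 .$$
This proves (12). Every round $t\le M+1$ therefore has regret at least $r/2$.

For (a), take $M=\min\{T,(H/(16\Delta))^{1/\zeta}\}\ge1$ and $r=M^{-\zeta}/16$. Then $\eta r\le\frac14$, $Hr\ge\Delta$, and $t^{-\zeta}\ge16r$ for $t\le M$. At least $M$ of the first $T$ rounds satisfy $t\le M+1$. Hence $\mathrm{Reg}(T)\ge Mr/2=M^{1-\zeta}/32$.

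For (b), take $r=\min\{1,\lambda/16,1/(4\eta)\}$. Then (12) holds for all $t$, so $x_t\to0$ and $\mathrm{Reg}(T)\ge rT/2$.

For (c), take a single state in which $a^\star$ earns $1$ and every other action earns $0$. Suppose that the expert does not play $a^\star$, or that $\beta\equiv0$. Lemma 4(a) gives $\pi_{t+1}(a^\star)\le\tilde\pi_t(a^\star)\le e^\eta\pi_t(a^\star)$. Thus $\pi_t(a^\star)\le\frac12$ for all $t\le1+\eta^{-1}\log(|\mathcal A|/2)$, and each such round has regret at least $\frac12$. $\square$

### B.5 Auxiliary Lemmas

**Lemma 4 (One cloning step).** *Let $x$ be a distribution with full support on a finite set, let $v$ be a real vector, and let $b=\tau m$ for a scalar $\tau\ge0$ and a nonnegative vector $m$. Let $\tilde x(a)\propto x(a)e^{\eta v(a)}$, and let $x^+$ maximize*
$$\eta\langle y,v\rangle-D_{\rm KL}(y\|x)+\sum_ab(a)\log y(a)$$
*over distributions $y$. Then, for every $a$:*

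*(a) $\tilde x(a)e^{b(a)-\|b\|_1}\le x^+(a)\le\tilde x(a)+b(a)$.*

*(b) If $m(a')>0$, then $\dfrac{x^+(a)}{x^+(a')}\le\max\Big\{\dfrac{\tilde x(a)}{\tilde x(a')},\dfrac{m(a)}{m(a')}\Big\}$.*

*(c) $b(a)/x^+(a)\le\|b\|_1-\log\tilde x(a)$.*

*(d) $\log\big(x^+(a)/x(a)\big)\ge\eta v(a)-\eta\langle x^+,v\rangle-\|b\|_1$.*

*Proof.* Up to a constant, the objective is $-D_{\rm KL}(y\|\tilde x)+\sum_ab(a)\log y(a)$. It is strictly concave, and its maximizer has full support because entropy has infinite slope at the boundary. For some constant $c$, the first-order condition reads
$$\log\frac{x^+(a)}{\tilde x(a)}=\frac{b(a)}{x^+(a)}-c. \tag{13}$$
Summing $x^+(a)\ge e^{-c}\tilde x(a)$ over $a$ shows that $c\ge0$. Averaging (13) under $x^+$ shows that $c=\|b\|_1-D_{\rm KL}(x^+\|\tilde x)\le\|b\|_1$. Together with $x^+(a)\le1$, this proves (c) and the lower bound in (a).

The upper bound in (a) follows from
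$$\tilde x(a)\ge e^{-c}\tilde x(a)=x^+(a)e^{-b(a)/x^+(a)}\ge x^+(a)-b(a).$$

For (b), suppose $x^+(a)/x^+(a')>m(a)/m(a')$. Then $b(a)/x^+(a)\le b(a')/x^+(a')$, and (13) gives $x^+(a)/x^+(a')\le\tilde x(a)/\tilde x(a')$.

For (d), subtract from (13) its average under $x^+$:
$$\log\frac{x^+(a)}{x(a)}=\eta v(a)-\eta\langle x^+,v\rangle-\|b\|_1+\frac{b(a)}{x^+(a)}+D_{\rm KL}(x^+\|x).$$
The last two terms are nonnegative. $\square$

**Lemma 5 (Small losses).** *Let $x$ be a distribution, and let $\ell\ge0$ take values in an interval of length $2L$. Then*
$$\log\langle x,e^{-\eta\ell}\rangle\le-\eta(1-\eta L)\langle x,\ell\rangle .$$

*Proof.* Write $\ell=c+u$, where $c=\min\ell\ge0$ and $0\le u\le2L$. Then
$$e^{-\eta u}\le1-\eta u+\tfrac12\eta^2u^2\le1-\eta(1-\eta L)u.$$
Hence $\log\langle x,e^{-\eta\ell}\rangle\le-\eta c-\eta(1-\eta L)\langle x,u\rangle$, which is at most the stated bound. $\square$
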